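# THE EXACT PRICE OF AN UNKNOWN GAUSSIAN BACKGROUND IN DICTIONARY BASED OUTLIER IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how strong outliers from a known dictionary must be to be located in a noisy $n_1\times n_2$ matrix with an unknown low rank background. The background columns are i.i.d. Gaussian with arbitrary covariance of rank at most $r$, where $r\ge1$, and the noise is white Gaussian with known variance. The dictionary has a fixed number of atoms, and the $k$ outliers are independent of background and noise. Let $n_1/n_2\to\gamma\in(0,\infty)$, $r/n_2\to\rho<1$ and $k=o(n_2)$. We prove that the minimax threshold for exact identification, in Mahalanobis norm, is $(\sqrt{2\log n_2}+\sqrt{2\log k})/\sqrt\eta$, where

$$\eta=1-\rho-\frac{(1-\rho)(\gamma-\rho)}{(\sqrt{1-\rho}+\sqrt{\gamma-\rho})^2}.$$

No eigengap and no incoherence between dictionary and background are assumed, and the background may have full row rank. A detector built from convex programs and linear solves comes within any factor $1+\delta$ of the threshold, even for a sufficiently small constant proportion of outliers. The constant $\eta$ is also the best efficiency that an adaptive matched filter can guarantee over these backgrounds.

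***Index Terms*—** robust PCA, outlier identification, adaptive matched filter, minimax threshold

## 1. INTRODUCTION

Consider a data matrix $M\in\mathbb R^{n_1\times n_2}$ of the form

$$M=L+DC+N. \tag{1}$$

Here $L$ is an unknown background of rank at most $r$, $D\in\mathbb R^{n_1\times d}$ is a known dictionary, and $N$ is noise. The matrix $C$ has $k$ non-zero columns, indexed by $\mathcal I_C$, and our task is to find $\mathcal I_C$. In hyper-spectral imaging, the columns are pixels and $\mathcal I_C$ marks those containing a target material.

Li, Ren, Rambhatla, Xu and Haupt [1] proposed Dictionary based Outlier Pursuit (DOP) for this model. They observed that outliers can be located even when $L$ has full row rank, and that DOP improves on the matched filter. Their guarantee, however, requires the column spaces of $L$ and $D$ to meet only at zero. It also measures noise by $\|N\|_F$, which is of order $\sqrt{n_1n_2}$ for unit noise. It therefore leaves open how faint a target can be found, and how much is lost by having to learn the background from the scene.

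**Our Approach:** We answer both questions for Gaussian backgrounds and noise, proportional dimensions, fixed $d$, and $k=o(n_2)$ outliers independent of background and noise. In the worst case, not knowing the background multiplies the usable signal-to-noise ratio by $1-r_{\rm eff}/n_2$ asymptotically, where

$$r_{\rm eff}=r+\Big(\frac1{\sqrt{n_1-r}}+\frac1{\sqrt{n_2-r}}\Big)^{-2}. \tag{2}$$

Our detector removes most of the outlier energy by convex programming and then applies a bank of diagonally loaded matched filters. The main difficulty is to control every background spectrum, including spectra with proportionally many components buried in the noise. We do so through a sharp, gap-free bound on how much of a component leaks out of the top $r$ sample directions (Lemma 3.1). The matching lower bound holds for all estimators.

**Background:** Without a dictionary, Outlier Pursuit [3, 4] and thresholding [5] have recovery guarantees, and Tyler's estimator has a sharp noiseless transition [6]. The guarantees for DOP in [1, 2] allow $k=\mathcal O(n_2/r)$. When the covariance is known, our problem is variable selection in Gaussian noise, whose threshold is $\sqrt{2\log n_2}+\sqrt{2\log k}$ [7]. The transpose of (1) appears in confounder adjustment, where oracle performance is known for a fixed number of strong factors [8].

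The closest results come from array processing. Reed, Mallett and Brennan [9] showed that inverting the sample covariance has efficiency about $1-n_1/n_2$. Reduced rank methods [10] achieve about $1-r/n_2$ when the background overwhelms the noise and the signature stays at a fixed angle from it. The performance of one diagonally loaded filter is computed in [11]. Donoho and Ghorbani [12] find optimal eigenvalue shrinkers for condition number loss at fixed rank. To our knowledge, the minimax value (2) is new even for $r=1$.

Combinations of ridge estimates have been used for portfolios [13], and our cleaning step adapts the square-root lasso [14]. Measures of eigenvector overlap like those below were studied by Ledoit and Péché [15].

**Notation.** We abbreviate $p=n_1$ and $n=n_2$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|x\|_A^2=x^\top Ax$. "With high probability" (w.h.p.) means with probability tending to one. The letter $K$ denotes constants that do not depend on $n$, on the background covariance, or on the parameter $\tau$ below.

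## 2. PRELIMINARIES

We work under the following assumptions.

(a1) The columns of $L$ are i.i.d. $\mathcal N(0,\Sigma_L)$, where $\Sigma_L$ is unknown and has rank at most $r$. The entries of $N$ are i.i.d. $\mathcal N(0,1)$ and independent of $L$.

(a2) The matrices $D$ and $C$ are deterministic, and $D$ has full column rank $d$, with $d$ fixed.

(a3) $1\le r\le p$, $\;p/n\to\gamma\in(0,\infty)$, and $r/n\to\rho<1$.

Thus the background is present in every column, including those that hold a target. Put $\Sigma=\Sigma_L+I$, $\Theta=\Sigma^{-1}$, and

$$\alpha=1-\rho,\qquad \beta=\gamma-\rho,\qquad \eta=\alpha-\frac{\alpha\beta}{(\sqrt\alpha+\sqrt\beta)^2}.$$

**Definition 2.1** (Strength and Efficiency)**.** *The **strength** of the outliers is $\Delta(C)=\min_{j\in\mathcal I_C}\|DC_{:,j}\|_\Theta$. The **efficiency** of a filter $w\neq0$ for a signature $t\ne0$ is $(w^\top t)^2/(\|w\|_\Sigma^2\|t\|_\Theta^2)$.*

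The oracle matched filter $\Theta t$ has efficiency one and output signal-to-noise ratio $\|t\|_\Theta^2$.

**Definition 2.2** (Filter Bank Detector)**.** *The parameters are integers $F\ge2$, $J\ge1$ and numbers $\tau,\delta>0$. Split the columns into $F$ folds of nearly equal size. For each fold, use the $n'$ columns outside it for training, as follows.*

1. *Cleaning. Let $Y=[y_1,\dots,y_d]\in\mathbb R^{n'\times d}$ and $X\in\mathbb R^{n'\times(p-d)}$ hold the coordinates of the training columns in orthonormal bases of $\mathrm{col}(D)$ and its orthogonal complement. Put $B=(I+XX^\top/n')^{-1/2}$. For $i=1,\dots,d$, solve*
$$\min_{c,\,b}\ \big\|B(y_i-c-[\tilde y_1,\dots,\tilde y_{i-1}]b)\big\|+\tau\|c\|_1/\sqrt{n'}. \tag{3}$$
*Keep the $k_i=2^{i-1}\lfloor n/\tau^4\rfloor$ entries of $c$ of largest magnitude, and subtract them from $y_i$ to get $\tilde y_i$. Let $\tilde S$ be the sample second moment matrix of the training data with each $y_i$ replaced by $\tilde y_i$.*

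2. *Filtering. Let the columns of $W$ be a basis of $\sum_{\lambda=1}^J(\tilde S+\lambda I)^{-1}\mathrm{col}(D)$, normalized so that $W^\top(\tilde S+I)W=I$.*

3. *Testing. For $j$ in the fold, put $z_j=W^\top M_{:,j}$. Let $\hat V$ be the average of $z_jz_j^\top\mathbf 1\{\|z_j\|\le\tau\}$ over the fold. Declare $j$ an outlier if $\|\hat V^{-1/2}z_j\|>(1+\delta/4)\sqrt{2\log n}$.*

We also recall some facts about the Marchenko–Pastur equation. Let $H=\frac1n\sum_{i=1}^p\delta_{s_i}$, where $s_i\ge1$ are the eigenvalues of $\Sigma$. For $z$ in the upper half-plane, the equation

$$z=\omega+\int\frac{s\,\omega}{\omega-s}\,dH(s) \tag{4}$$

has a unique solution $\omega(z)$ in that half-plane. This solution is analytic and extends continuously to the real line. Moreover, $1/\omega(z)=\int(z-x)^{-1}d\nu_0(x)$ for a compactly supported probability measure $\nu_0$ on $[0,\infty)$, which has a continuous density on $(0,\infty)$ [16, 17]. The measure $\nu_0$ is the limiting spectrum of $(L+N)^\top(L+N)/n$ when the dimensions grow with $H$ held fixed.

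Let $T_0$ be multiplication by $x$ on $L^2(\nu_0)$, and let $T_s=T_0+s\,\mathbf 1\otimes\mathbf 1$ for $s\ge0$. By the Sherman–Morrison formula, the spectral measure $\nu_s$ of $T_s$ at the constant function $\mathbf 1$ satisfies

$$\int\frac{d\nu_s(x)}{z-x}=\frac1{\omega(z)-s}. \tag{5}$$

For $\lambda>0$ put $\kappa_\lambda=-\omega(-\lambda)>0$. Then

$$\frac\lambda{\kappa_\lambda}+\int\frac{s\,dH(s)}{s+\kappa_\lambda}=1,\qquad \int\frac{d\nu_s(x)}{x+\lambda}=\frac1{s+\kappa_\lambda}. \tag{6}$$

## 3. THEORETICAL GUARANTEES

We state the results first and then prove them.

### 3.1. The Identification Threshold

**Theorem 3.1.** *Assume* (a1)–(a3)*, fix $\delta\in(0,1)$, and let*

$$\Delta^*=\frac{\sqrt{2\log n}+\sqrt{2\log k}}{\sqrt\eta}.$$

*(a) There are $F,J,\tau$, depending only on $\delta,\gamma,\rho,d$, for which the filter bank detector returns exactly $\mathcal I_C$ w.h.p. This holds uniformly over $\Sigma_L$, $D$, and all $C$ with $1\le k\le n/\tau^4$ and $\Delta(C)\ge(1+\delta)\Delta^*$.*

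*(b) Let $1\le k\le n/2$. For every $D$ and every estimator $\hat{\mathcal I}$, which may know $r$ and $k$,*

$$\inf\ \mathbb P(\hat{\mathcal I}=\mathcal I_C)\to0,$$

*where the infimum is over $\Sigma_L$ and all $C$ with $k$ outliers and $\Delta(C)\ge(1-\delta)\Delta^*$.*

Hence $\Delta^*$ is the sharp minimax threshold whenever $k=o(n)$. There is no upper bound on the outlier amplitudes or on the eigenvalues of $\Sigma_L$. The dictionary may even lie inside the column space of $L$.

**Corollary 3.1.** *Assume* (a1) *and* (a3)*, and suppose we are given a signature $t\neq 0$ and $n$ outlier-free columns. For every $\delta>0$, some filter computed from these data has efficiency at least $\eta-\delta$ w.h.p., uniformly over $\Sigma_L$. No filter has this property with $\eta+\delta$ in place of $\eta-\delta$.*

At full row rank, $\eta=1-\gamma$, the value in [9]. For $\rho<\gamma$ we have $\eta<1-\rho$, so no method guarantees the reduced rank value for all backgrounds. For $r=o(n)$ we have $\eta=(1+2\sqrt\gamma)/(1+\sqrt\gamma)^2$, so even one unknown component costs a constant factor.

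### 3.2. A Scalar Estimation Problem

The analysis of the filter bank will reduce to estimating $1/s$ from one draw of $\nu_s$, under relative squared loss. In this subsection $\gamma,\rho,\alpha,\beta$ take their finite-$n$ values. Thus $H=\beta\delta_1+H'$, where $H'$ has mass $\rho$.

**Lemma 3.1** (Leakage)**.** *Suppose $x_0>0$ and $\nu_0((x_0,\infty))=\rho$. Then every eigenvalue $s$ of $\Sigma$ satisfies*

$$\nu_s([0,x_0])\le\alpha\qquad\text{and}\qquad(s-1)^2\,\nu_s([0,x_0])\le\beta .$$

*Proof.* With $\omega=\omega(z)$, we have

$$\int\log(z-x)\,d\nu_s(x)=\log(\omega-s)+\int s'^2\Big[\frac1{(s'-s)(\omega-s')}+\frac1{(s'-s)^2}\log\frac{\omega-s'}{\omega-s}\Big]dH(s'), \tag{7}$$

where the integrand at $s'=s$ is defined by continuity. Indeed, (4) gives $dz/d\omega=1-\int s'^2(\omega-s')^{-2}dH$. So by (5) the two sides have the same derivative, and their difference vanishes at infinity.

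Write $\omega(x_0)=u+iv$ and $dP(s')=s'^2|u+iv-s'|^{-2}dH(s')$. Taking imaginary parts in (4) shows that $P$ has mass at most one, and exactly one if $v>0$. Put $m(s)=\nu_s((x_0,\infty))$. If $s\ne\omega(x_0)$, then $\nu_s$ has no atom at $x_0$, and the imaginary part of (7) tends to $\pi m(s)$ as $z\to x_0$.

*Case $v=0$.* The point $u$ is neither zero nor an atom of $H$, and (7) gives

$$m(s)=\int_{s'>u}\frac{s'^2\,dH}{(s'-s)^2}\quad(s<u),\qquad 1-m(s)=\int_{s'<u}\frac{s'^2\,dH}{(s'-s)^2}\quad(s>u).$$

Since $m(0)=\rho<1$, we get $u>0$ and $H((u,\infty))=\rho$. The part of $H$ below $u$ is therefore $\beta\delta_1$. If $\beta=0$, every eigenvalue has $m(s)=1$. Otherwise $u>1$, the only eigenvalue below $u$ is $1$, and $m(1)\ge\rho$. For $s>u$, the mass bound on $P$ gives

$$1-m(s)=\frac\beta{(s-1)^2}\le\frac\beta{(u-1)^2}\le1-P((u,\infty))\le\alpha.$$

*Case $v>0$.* On $(-\pi,\pi)$ define the odd function

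$$\Lambda(\phi)=\frac{\phi-\sin\phi\cos\phi}{\pi\sin^2\phi}=-\frac{(\phi\cot\phi)'}\pi .$$

It satisfies

$$\Lambda(\phi)+\Lambda(\pi-\phi)=1/\sin^2\phi\qquad(0<\phi<\pi). \tag{8}$$

The partial fraction expansion of the cotangent gives

$$\Lambda'(\phi)=\sum_{j\ge1}2j\,[(j\pi-\phi)^{-3}+(j\pi+\phi)^{-3}].$$

So $\Lambda'$ is positive, even and log-convex. In particular, $\Lambda$ is superadditive on $[0,\pi)$.

Let $\phi_s=\arg(u+iv-s)\in(0,\pi)$, which increases with $s$. The law of sines gives

$$s'-s=\frac{v\sin(\phi_{s'}-\phi_s)}{\sin\phi_s\sin\phi_{s'}},\qquad dP(s')=\frac{s'^2\sin^2\phi_{s'}}{v^2}\,dH=\frac{\sin^2(\phi_{s'}-\phi_0)}{\sin^2\phi_0}\,dH. \tag{9}$$

Set $\psi=\phi_{s'}-\phi_s$. The imaginary part of (7) becomes

$$\phi_s+\int\Big[\frac{\psi\sin^2\phi_s}{\sin^2\psi}-\frac{\sin\phi_s\sin\phi_{s'}}{\sin\psi}\Big]dP.$$

Expanding $\sin\phi_{s'}=\sin(\phi_s+\psi)$, we obtain

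$$m(s)=\sin^2\phi_s\int[\Lambda(\phi_s)+\Lambda(\phi_{s'}-\phi_s)]\,dP(s'). \tag{10}$$

The derivative of the right side in $\phi_s$ is $\int2\sin\phi_s\sin\phi_{s'}\,\Lambda(\psi)/\sin\psi\;dP\ge0$. Hence $m(s)\ge m(0)=\rho$, which is the first claim.

For the second claim, split $P=P_1\delta_1+P'$ in accordance with $H=\beta\delta_1+H'$. Then $P_1=\beta\sin^2\phi_1/v^2$. By (8)–(10), the equation $m(0)=\int dH'$ reads

$$P_1[\Lambda(\phi_0)+\Lambda(\phi_1-\phi_0)]=\int[\Lambda(\pi-\phi_{s'}+\phi_0)-\Lambda(\phi_0)]\,dP'.$$

Applying superadditivity on both sides gives

$$\int\Lambda(\pi-\phi_{s'})\,dP'\le P_1\Lambda(\phi_1). \tag{11}$$

Fix $s>1$, and put $\chi=\pi-\phi_s$ and $R=\Lambda'(\chi)/\Lambda'(0)$. By log-convexity, $\Lambda'(\chi+y)\le R\Lambda'(y)$ for $y\le0$, and the reverse holds for $y\ge0$. Integrating these two inequalities and using (11),

$$\int[\Lambda(\chi)-\Lambda(\phi_{s'}-\phi_s)]\,dP'\le R\int\Lambda(\pi-\phi_{s'})\,dP'\le RP_1\Lambda(\phi_1)\le P_1[\Lambda(\chi+\phi_1)-\Lambda(\chi)].$$

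Now add the contribution of $P_1\delta_1$. By (8)–(10),

$$\begin{aligned}1-m(s)&=\sin^2\phi_s\int[\Lambda(\chi)-\Lambda(\phi_{s'}-\phi_s)]\,dP\\&\le P_1\sin^2\phi_s\,[\Lambda(\chi+\phi_1)+\Lambda(\phi_s-\phi_1)]=\frac{P_1\sin^2\phi_s}{\sin^2(\phi_s-\phi_1)}=\frac\beta{(s-1)^2}.\qquad\blacksquare\end{aligned}$$

**Lemma 3.2.** *For every $\epsilon>0$ there are $J$ and $K$ with the following property. For all large $n$ and every $\Sigma$ allowed by* (a1)*, some function $f(x)=\sum_{\lambda=1}^Jc_\lambda/(x+\lambda)$ with $|c_\lambda|\le K$ satisfies*

$$\int(sf-1)^2\,d\nu_s\le1-\eta+\epsilon\quad\text{for every eigenvalue $s$ of $\Sigma$.}$$

*Proof.* *Choice of $x_0$.* Let $\nu^{\rm w}$ be the Marchenko–Pastur law that $\nu_0$ equals when $\Sigma=I$. The Gram matrix is distributed as a white Gram matrix plus a positive semidefinite matrix of rank at most $r$. Therefore

$$\nu^{\rm w}((x,\infty))\le\nu_0((x,\infty))\le\nu^{\rm w}((x,\infty))+\rho.$$

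Since $\rho\le\gamma$ and $\rho$ stays away from $1$, some $x_0\in[1/K,(1+\sqrt\gamma)^2]$ satisfies the hypothesis of Lemma 3.1.

If $|\omega(x)|\le1/2$, then (4) gives $x\le(1+2\gamma)|\omega(x)|$. So the density of $\nu_0$, which is at most $1/(\pi|\omega|)$, is bounded by $K$ on $[x_0/2,x_0]$. For small $h>0$, put $x_1=x_0-2h$ and $x_2=x_0-h$. Then $\nu_0((x_1,\infty))\le\rho+Kh$.

*Below $x_0$.* Here we use the constant $a=\sqrt\alpha/(\sqrt\alpha+\sqrt\beta)$, which satisfies $\alpha(1-a)^2=\beta a^2$. If $sa\le1$, then $|sa-1|\le1-a$. If $sa>1$, then $|sa-1|\le a(s-1)$. In both cases Lemma 3.1 gives

$$(sa-1)^2\,\nu_s([0,x_0])\le\beta a^2. \tag{12}$$

*Above $x_2$.* Here we use $G(x)=\int_{[0,x_1]}(x-y)^{-1}d\nu_0(y)$. Consider the spectral projections $\Pi=\mathbf 1\{T_s>x_2\}$ and $\Pi_0=\mathbf 1\{T_0\le x_1\}$. The operator $e^{-yT_s}\Pi\Pi_0e^{yT_0}$ tends to zero as $y\to\infty$. Integrating its derivative gives

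$$\Pi\Pi_0=s\int_0^\infty e^{-yT_s}\Pi(\mathbf 1\otimes\mathbf 1)\Pi_0e^{yT_0}\,dy .$$

Applied to $\mathbf 1$, this says $\Pi\Pi_0\mathbf 1=sG(T_s)\Pi\mathbf 1$. Hence

$$\int_{x>x_2}(sG-1)^2\,d\nu_s=\|\Pi(\mathbf 1-\Pi_0\mathbf 1)\|^2\le\rho+Kh. \tag{13}$$

Let $f_0=(1-\zeta)a+\zeta G$, where $\zeta$ is zero up to $x_2$, one from $x_0$ on, and linear in between. By convexity, (12) and (13),

$$\int(sf_0-1)^2d\nu_s\le\beta a^2+\rho+Kh=1-\eta+Kh.$$

*Approximation.* Fix $h$. As $\Sigma$ varies, the functions $(1+x)f_0(x)$ are uniformly bounded and uniformly Lipschitz in the variable $1/(1+x)$. They form a precompact subset of $C[0,\infty]$.

The functions $(1+x)/(x+\lambda)$, $\lambda\in\mathbb N$, span a dense subspace of $C[0,\infty]$. To see this, let a signed measure $\mu$ annihilate them. Then $\int(1+x)(x+\lambda)^{-1}d\mu$ is bounded and analytic for $\mathrm{Re}\,\lambda>1/2$. Its zeros violate the Blaschke condition, so it vanishes identically. Differentiating at $\lambda=1$ shows that $\mu$ annihilates all polynomials in $1/(1+x)$, so $\mu=0$.

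Consequently, for any $h'>0$, one value of $J$ and one coefficient bound suffice to achieve $|f-f_0|\le h'/(1+x)$ for all $\Sigma$. Differentiating (6) in $\lambda$, for $\nu_s$ and for $\nu_0$, gives

$$s^2\int\frac{d\nu_s}{(1+x)^2}=\frac{s^2\kappa_1^2}{(s+\kappa_1)^2}\int\frac{d\nu_0}{(1+x)^2}\le\kappa_1\le\frac{1+x_0}\alpha.$$

So $\|s(f-f_0)\|_{L^2(\nu_s)}\le Kh'$. Taking $h$ and $h'$ small completes the proof. ∎

### 3.3. The Filter Bank on Clean Data

Let $S=(L+N)(L+N)^\top/n$. Then $Z=\Theta^{1/2}(L+N)$ is a standard Gaussian matrix. Put

$$S_0=ZZ^\top/n,\qquad A_\lambda=(S_0+\lambda\Theta)^{-1}=\Sigma^{1/2}(S+\lambda I)^{-1}\Sigma^{1/2}.$$

We first show that $A_\lambda$ stays bounded however large $\Sigma$ is. Write a vector as $x=x'+x''$, where $x''$ lies in a fixed $(p-r)$-dimensional space on which $\Theta=I$, and $x'$ lies in its orthogonal complement. For $\lambda\ge1$, the form $x^\top A_\lambda^{-1}x$ dominates both $\|x''\|^2$ and $\|Z^\top x\|^2/n$. It follows that

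$$\|A_\lambda\|\le1+(1+\|Z\|/\sqrt n)^2/\sigma^2,$$

where $\sigma$ is the smallest singular value of the $r\times n$ block of $Z/\sqrt n$ corresponding to $x'$. Since $\rho<1$, standard Gaussian singular value bounds [18] show that all fixed moments of $\|A_\lambda\|$ and $\|S_0\|$ stay bounded. They also show that both norms are at most $K$ w.h.p. In particular, w.h.p.,

$$\Sigma/K\preceq S+I\preceq K\Sigma. \tag{14}$$

**Lemma 3.3.** *Take $c_\lambda$ from Lemma 3.2 and put $b_\lambda=\lambda/\kappa_\lambda\le 1$. W.h.p., every unit vector $e\in\Theta^{1/2}\mathrm{col}(D)$ satisfies*

$$\Big\|\sum_{\lambda=1}^Jc_\lambda b_\lambda A_\lambda e-e\Big\|^2\le1-\eta+2\epsilon.$$

*Proof.* Write $A=A_\lambda$ and $A'=A_{\lambda'}$, and likewise $b,b',\kappa,\kappa'$. By the Gaussian Poincaré inequality, fixed unit bilinear forms of $A$ and $AA'$ have variance $\mathcal O(1/n)$. The normalized traces below have variance $\mathcal O(1/n^2)$.

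Put $\hat b=1-\mathbb E\,\mathrm{tr}(S_0A)/n$ and $\ell=1+\mathbb E\,\mathrm{tr}(S_0AA')/n$. Gaussian integration by parts gives, up to $\mathcal O(1/n)$ in spectral norm,

$$\mathbb E[S_0A]=\hat b\,\mathbb EA,\qquad \mathbb E[S_0AA']=\hat b\,\mathbb E[AA']-(\ell-1)\,\mathbb EA'. \tag{15}$$

The trace of the first identity gives $\hat b\,(1+\mathbb E\,\mathrm{tr}A/n)=1+\mathcal O(1/n)$, so $\hat b\ge1/K$. Since $S_0A=I-\lambda\Theta A$, we get $\mathbb EA=(\hat bI+\lambda\Theta)^{-1}+\mathcal O(1/n)$. Therefore

$$\hat b+\int\frac{\hat bs}{\hat bs+\lambda}\,dH(s)=1+\mathcal O(1/n).$$

The left side has derivative at least one in $\hat b$. Comparison with (6) gives $\hat b=b+\mathcal O(1/n)$.

The second identity in (15), and then its trace, now give

$$\mathbb E[AA']=\ell\,(bI+\lambda\Theta)^{-1}(b'I+\lambda'\Theta)^{-1},\qquad \ell\Big(1-\int\frac{s^2\,dH}{(s+\kappa)(s+\kappa')}\Big)=1,$$

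again up to $\mathcal O(1/n)$. By (6), the last bracket is at least $b$ and equals $(\lambda-\lambda')/(\kappa-\kappa')$, read as a derivative when $\lambda=\lambda'$.

Up to $\mathcal O(1/n)$, the matrices $b\,\mathbb EA$ and $bb'\,\mathbb E[AA']$ are thus functions of $\Sigma$. By (6), their values at an eigenvalue $s$ are

$$\frac s{s+\kappa}=\int\frac{s\,d\nu_s}{x+\lambda},\qquad \frac{\kappa-\kappa'}{\lambda-\lambda'}\cdot\frac{s^2}{(s+\kappa)(s+\kappa')}=\int\frac{s^2\,d\nu_s}{(x+\lambda)(x+\lambda')}.$$

For fixed $e$, the squared norm in the lemma therefore equals $\sum_ie_i^2\int(s_if-1)^2d\nu_{s_i}+o_P(1)$, with coordinates taken in an eigenbasis of $\Sigma$. Both expressions are quadratic forms on a space of fixed dimension $d$, so the error is uniform in $e$. Now apply Lemma 3.2. ∎

### 3.4. Proof of Achievability

We write $o_\tau$ for a quantity that is bounded w.h.p. by a deterministic function of $\tau$ tending to zero as $\tau\to\infty$. Fix $F$ with $\rho<1-1/F$ and consider one fold. In the next lemma, $n$ denotes the training size and $S$ is formed from the training columns of $L+N$.

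**Lemma 3.4.** *Under the bound on $k$ in Theorem 3.1(a), $\|\Theta^{1/2}(\tilde S-S)\Theta^{1/2}\|=o_\tau$.*

*Proof.* The outliers do not affect $X$. Let $Y^0$ be $Y$ without the outliers. The law of $(X,Y^0)$ is invariant under rotations of $\mathbb R^n$, which has two consequences.

First, w.h.p. the $n-r$ smallest eigenvalues of $XX^\top/n$ are at most $K$. Their eigenvectors span a uniformly distributed subspace, with ties broken at random. By Kashin's theorem [19], its orthogonal complement, whose dimension is a proportion of $n$ bounded away from one, satisfies $\|h\|\le K\|h\|_1/\sqrt n$ w.h.p. Splitting a vector between the two subspaces gives

$$\|h\|\le K\|Bh\|+K\|h\|_1/\sqrt n\qquad\text{for all }h. \tag{16}$$

Second, $\mathrm{col}(B^2Y^0)$ is a uniformly distributed $d$-dimensional subspace. In a random orthonormal basis of it, the entries exceeding $\tau/(4\sqrt{dn})$ in magnitude have total Euclidean norm $o_\tau$. As $\|B\|\le1$, this gives

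$$|\langle g,Bh\rangle|\le\|g\|\Big(\frac{\tau\|h\|_1}{4\sqrt n}+o_\tau\|h\|\Big)\qquad\text{for all }g\in\mathrm{col}(BY^0)\text{ and all }h. \tag{17}$$

Let $\tilde Y=[\tilde y_1,\dots,\tilde y_d]$ and $E=\tilde Y-Y^0$. We show by induction on $i$ that

$$\|Eu\|\le o_\tau\|BY^0u\|\quad\text{for all $u$ supported on the first $i$ coordinates.} \tag{18}$$

Assume (18) for $i-1$. Choose $b^*$ so that $\xi=B(y_i^0-Y^0_{<i}b^*)$ is orthogonal to $\mathrm{col}(BY^0_{<i})$. Put $c^*=y_i-y_i^0-E_{<i}b^*$. This vector is supported on the outliers and on the entries changed in earlier steps, so it has at most $k_i\le Kn/\tau^4$ non-zero entries.

Let $\Pi$ project onto the orthogonal complement of $\mathrm{col}(B\tilde Y_{<i})$. After minimizing over $b$, the objective (3) at $c=c^*+h$ is

$$\|\Pi(\xi-Bh)\|+\tau\|c^*+h\|_1/\sqrt n.$$

Comparing a minimizer with $h=0$, and using $\tau\sqrt{k_i/n}\le K/\tau$, we get

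$$\|\Pi(\xi-Bh)\|\le\|\Pi\xi\|+o_\tau\|h\|-\tau\|h\|_1/\sqrt n. \tag{19}$$

By the induction hypothesis, every vector in $\mathcal V=\mathrm{span}(\xi,B\tilde Y_{<i})$ is within relative distance $o_\tau$ of $\mathrm{col}(BY^0)$. So (17) gives

$$\|P_{\mathcal V}Bh\|\le\psi:=\frac{\tau\|h\|_1}{2\sqrt n}+o_\tau\|h\|.$$

Splitting along $\mathcal V$ and $\mathcal V^\perp$,

$$\|\Pi(\xi-Bh)\|^2\ge(\|\Pi\xi\|-\psi)_+^2+\|P_{\mathcal V^\perp}Bh\|^2. \tag{20}$$

Dropping the last term and comparing with (19) yields $\tau\|h\|_1/\sqrt n\le o_\tau\|h\|$. Hence $\psi\le o_\tau\|h\|$, and (16) gives $\|P_{\mathcal V^\perp}Bh\|\ge\|h\|/K$ for large $\tau$. Comparing (19) with (20) again yields $\|h\|\le o_\tau\|\xi\|$. Keeping the $k_i$ largest entries at most doubles $\|h\|$.

With this new $h$ we have $E_{:,i}=E_{<i}b^*-h$. For $u$ as in (18), put $u'=u_{<i}+u_ib^*$. Then

$$Eu=E_{<i}u'-u_ih,\qquad BY^0u=BY^0_{<i}u'+u_i\xi.$$

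The last two terms are orthogonal, so (18) holds for $i$.

Finally, write any $w\in\mathbb R^p$ as $(u,-b)$ in the coordinates of Definition 2.2. The ridge regression identity and (14) give

$$\|BY^0u\|^2=\min_{b'}\{\|Y^0u-Xb'\|^2+n\|b'\|^2\}\le n\,w^\top(S+I)w\le Kn\|w\|_\Sigma^2.$$

By (18), the cleaned and outlier-free data, each multiplied by $\Theta^{1/2}$, differ by $o_\tau\sqrt n$ in spectral norm. The lemma follows. ∎

*Proof of Theorem 3.1(a).* Choose $\epsilon$ so that $(1+\delta)\sqrt{1-4\epsilon/\eta}\ge1+\delta/2$. Choose $F$ so large that using only the training columns changes $\eta$ by less than $\epsilon$. Then take $J$ from Lemma 3.2.

By Lemma 3.4, replacing $S$ by $\tilde S$ changes each $A_\lambda$ by $o_\tau$. For $t\in\mathrm{col}(D)$, put $w=\sum_\lambda c_\lambda b_\lambda(\tilde S+\lambda I)^{-1}t\in\mathrm{col}(W)$. With $V=W^\top\Sigma W$, Lemma 3.3 gives, for large $\tau$ and all such $t$,

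$$\|V^{-1/2}W^\top t\|^2\ge2w^\top t-\|w\|_\Sigma^2=\|t\|_\Theta^2-\|\Sigma^{1/2}w-\Theta^{1/2}t\|^2\ge(\eta-4\epsilon)\|t\|^2_\Theta. \tag{21}$$

The coefficients $c_\lambda$ enter only the analysis, and the detector does not need them.

Given the training data, the $z_j$ are independent $\mathcal N(W^\top DC_{:,j},V)$ vectors of dimension at most $Jd$. By (14), Lemma 3.4 and the normalization of $W$, we have $I/K\preceq V\preceq KI$. The outliers contribute at most $K\tau^2k/n\le K/\tau^2$ to $\hat V$, and truncation biases the remaining terms by $o_\tau$. Hence $V^{-1/2}\hat VV^{-1/2}=I+o_\tau$.

By Gaussian tail bounds and (21), w.h.p. every inlier in the fold has

$$\|V^{-1/2}z_j\|\le(1+o(1))\sqrt{2\log n},$$

and every outlier in the fold has

$$\|V^{-1/2}z_j\|\ge(1+\tfrac\delta2)(\sqrt{2\log n}+\sqrt{2\log k})-\sqrt{2\log k}-o(\sqrt{\log n}).$$

For large $\tau$ the test separates the two groups in all $F$ folds. The argument applies to every sequence of instances, so the conclusion is uniform. ∎

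### 3.5. Proof of the Lower Bound

Put $g=\sqrt{\beta/\alpha}$, so that $\eta=\alpha(1+2g)/(1+g)^2$. Let $\bar n=n-r+1$ and $\bar p=p-r$. Rotate so that the $r$-th coordinate vector $e_r$ lies in $\mathrm{col}(D)$. It suffices to give a prior on instances under which every estimator fails w.h.p.

*The prior.* Draw $\vartheta\sim\mathcal N(0,\varkappa I_{\bar p})$, where $\varkappa=g/\bar p$ if $g>0$ and $\varkappa=0$ otherwise. Draw $b\in\mathbb R^{r-1}$ and $B\in\mathbb R^{\bar p\times(r-1)}$ with i.i.d. $\mathcal N(0,\varsigma^2)$ entries. A background column is

$$\big(R\xi,\ \ R(b^\top\xi+\zeta),\ \ B\xi+\vartheta\zeta\big),\qquad(\xi,\zeta)\sim\mathcal N(0,I_r),$$

where $R$ is a large scalar. Its covariance has rank $r$. Draw a uniform $k$-subset $\mathcal I$ of the columns, and add $Ra_0e_r$ to those columns, where $a_0=(1-\delta/2)\Delta^*/\sqrt{1+g}$.

Divide the first $r$ coordinates by $R$, and let $R\to\infty$ with $n$ fixed. The Gaussian laws converge in total variation to a nondegenerate model with no noise in those coordinates. The strength converges to $a_0\sqrt{1+\|\vartheta\|^2}$, which exceeds $(1-\delta)\Delta^*$ w.h.p. because $\|\vartheta\|^2\to g$. In transposed form, the data are

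$$\Xi,\qquad y=\Xi b+\boldsymbol\zeta+a_0\mathbf 1_{\mathcal I},\qquad \Xi B^\top+\boldsymbol\zeta\vartheta^\top+G,$$

where $\Xi$, $\boldsymbol\zeta$ and $G$ are independent and standard Gaussian.

Next let $\varsigma\to\infty$. Given $\Xi$, the components of the data in $\mathrm{col}(\Xi)$ become independent, in total variation, of $\mathcal I$ and of the remaining components. Let $Q$ project onto $\mathrm{col}(\Xi)^\perp$, which has dimension $\bar n$, and put $v=Q\boldsymbol\zeta$. We may therefore assume that the estimator sees only

$$Q,\qquad Qy=v+a_0Q\mathbf 1_{\mathcal I},\qquad X=v\vartheta^\top+QG.$$

*The posterior.* Integrate out $\vartheta$. The posterior probability of a $k$-set $\mathcal I'$ is proportional to $\exp\Phi(\|v'\|^2,\|X^\top v'\|^2)$, where $v'=Q(y-a_0\mathbf 1_{\mathcal I'})$ and

$$\Phi(q_1,q_2)=-\frac{q_1}2-\frac{\bar p}2\log(1+\varkappa q_1)+\frac{\varkappa q_2}{2(1+\varkappa q_1)}.$$

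Let $\Phi_1,\Phi_2$ be the partial derivatives at the true set, where $v'=v$. Put

$$\Gamma=-2\Phi_1Q-2\Phi_2XX^\top.$$

Suppose $g>0$. Up to factors $1+o_P(1)$, we have $q_1=\bar n$, $q_2=g(1+g)\bar n^2$ and $\mathrm{tr}\,XX^\top=g^2\bar n^2$. To the same accuracy,

$$2\Phi_2=\frac1{(1+g)\bar n},\qquad-2\Phi_1=1+\bar p\,(2\Phi_2)+q_2(2\Phi_2)^2=1+g.$$

The component of $XX^\top v$ along $v$ is $(q_2/q_1)v$. The orthogonal component has squared norm $(1+o_P(1))\bar nq_2$, because $(Q-vv^\top/q_1)G$ is independent of $X^\top v$ given $Q$ and $v$. It follows that $\|\Gamma\|=\mathcal O_P(1)$ and that, in probability,

$$\frac{\mathrm{tr}\,\Gamma}n\to\alpha\Big(1+g-\frac{g^2}{1+g}\Big)=\iota,\qquad\frac{\|\Gamma v\|^2}n\to\alpha\Big(1+\frac g{1+g}\Big)=\iota,$$

where $\iota=(1+g)\eta$. If $g=0$, then $\Gamma=Q$ and the same conclusions hold.

The law of $(Q,v,X)$ is rotation invariant and independent of $\mathcal I$. By concentration on the sphere, all entries of $\Gamma-\iota I$ are uniformly $o_P(1)$. Also, $\Gamma v$ has a uniformly distributed direction. With $\Delta_0=\sqrt{2\log n}+\sqrt{2\log k}$, this gives

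$$\max_{j\notin\mathcal I}(\Gamma v)_j-\min_{i\in\mathcal I}(\Gamma v)_i=\sqrt\iota\,\Delta_0+o_P(\sqrt{\log n}).$$

Let $\mathcal I'$ be obtained from $\mathcal I$ by exchanging the minimizing $i$ for the maximizing $j$. Then $v'=v+a_0Q(e_i-e_j)$. By rotation invariance again, this changes $q_1$ by $\mathcal O_P(\log n)$ and $q_2$ by $\mathcal O_P(n\log n)$. Along the way, $\Phi_{11}=\mathcal O_P(1/n)$, $\Phi_{12}=\mathcal O(1/n^2)$ and $\Phi_{22}=0$.

Taylor's theorem and $a_0\sqrt\iota=(1-\delta/2)\Delta_0$ now show that the log posterior ratio of $\mathcal I'$ to $\mathcal I$ is

$$-\tfrac12(v'^\top\Gamma v'-v^\top\Gamma v)+o_P(1)=a_0\sqrt\iota\,\Delta_0-a_0^2\iota+o_P(\log n)=\tfrac\delta2(1-\tfrac\delta2)\Delta_0^2+o_P(\log n).$$

This tends to infinity, so the posterior probability of the true set tends to zero in probability. For every estimator and every $\epsilon>0$,

$$\mathbb P(\hat{\mathcal I}=\mathcal I)\le\epsilon+\mathbb P(\text{the posterior probability of }\mathcal I\text{ exceeds }\epsilon).$$

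This proves Theorem 3.1(b). ∎

*Proof of Corollary 3.1.* Take $D=t$, hold out one fold, and use $w=W\hat V^{-1}W^\top t$. By (21) and the accuracy of $\hat V$, its efficiency is at least $\eta-4\epsilon-o_\tau$.

Conversely, suppose some rule guarantees efficiency $\eta+\delta$. Consider identification with $k=1$ and $nF/(F-1)+\mathcal O(1)$ columns, split into $F$ folds. For each fold, train the rule on $n$ other columns, and divide its outputs on the fold by their median magnitude. Report the column whose normalized output has the largest magnitude.

In every fold the inlier outputs are i.i.d. Gaussian given the training data. The fold containing the outlier has clean training data. So this procedure succeeds w.h.p. at strength $(1+\epsilon)\sqrt{2\log n/(\eta+\delta)}$ for any $\epsilon>0$. For small $\epsilon$ and large $F$, this contradicts Theorem 3.1(b). ∎

## 4. NUMERICAL EVALUATION

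Table 1 evaluates $\eta$ and the two classical rules. The entries are computed from the formulas and are not simulations. The first three rows use the aspect ratio of the synthetic experiments in [1].

**Table 1.** Asymptotic efficiency relative to the oracle matched filter.

| $\gamma$ | $\rho$ | Sample inversion, $1-\gamma$ | Minimax value $\eta$ | Reduced rank rule, $1-\rho$ |
|---|---|---|---|---|
| 0.1 | 0.005 | 0.900 | 0.940 | 0.995 |
| 0.1 | 0.05 | 0.900 | 0.917 | 0.950 |
| 0.1 | 0.1 | 0.900 | 0.900 | 0.900 |
| 1 | 0 | 0 | 0.750 | 1 |
| 4 | 0 | undefined | 0.556 | 1 |
| 4 | 0.5 | undefined | 0.237 | 0.500 |

At $\gamma=0.1$, an unknown background of full row rank raises the required strength by only about $5.4\%$ over the oracle. With as many bands as pixels, a single unknown component can already remove a quarter of the signal-to-noise ratio.

## 5. DISCUSSION

Under (a1)–(a3), the worst-case cost of an unknown background is the effective rank (2). The least favorable backgrounds are strong and nearly contain the target signature, which is the situation that incoherence conditions exclude.

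Three questions remain open. When $k/n$ is a fixed constant, our bounds agree only up to a factor that tends to one as that constant tends to zero. The number $J$ of loading levels comes from a compactness argument, and we have no explicit bound on it. Finally, we have not treated non-Gaussian backgrounds or dictionaries whose size grows with $n$.
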